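# On Reaching the Log-exponential Trajectory with a Data-independent Number of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-exponential trajectory of a linear program replaces complementarity by the equation $t\log x+s=0$. Sun and Zhang showed that a damped Newton method converges superlinearly to the point with a given parameter $t$, without bounding the work. We consider arbitrary real data admitting a positive feasible point, in exact real arithmetic with $\exp$ and $\log$. For every $t>0$, we satisfy the linear equations exactly, and each of the $n$ logarithmic equations to within $\epsilon t$, by solving $O(n^3\log n+n\log(1/\epsilon))$ linear programs of polynomial size. This count involves neither $t$, nor the data, nor a condition number. After $O(n^3\log n+n\log\chi^*)$ linear programs, where $\chi^*$ is a local condition number of the point sought, Newton's method converges quadratically in the logarithm of every component.

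**Keywords:** entropy regularization, linear programming, log-exponential function, Newton method, strongly polynomial reduction

## 1. Introduction

Interior point methods for linear programming (LP) are organized around trajectories that lead to an optimal solution. Consider the pair

$$\min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$. Write $e$ for the vector of ones and $\circ$ for the componentwise product. Scalar functions act on vectors componentwise. The classical central path relaxes complementarity to $x\circ s=te$. Sun and Zhang (2003) studied instead the system

$$Ax=b,\qquad A^Ty+s=c,\qquad t\log x+s=0,\qquad x>0.\tag{1}$$

Throughout, we assume that $n\ge2$, that $A$ has full row rank, and that $Ax=b$ has a positive solution. Then (1) has a unique solution for each $t>0$. Its primal part $x(t)$ minimizes $c^Tx+t\sum_i(x_i\log x_i-x_i)$ subject to $Ax=b$, $x\ge0$.

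Sun and Zhang work in the Karmarkar form

$$A=\begin{bmatrix}\tilde A\\ e^T\end{bmatrix},\qquad b=(0,\dots,0,1)^T,\qquad y=(\tilde y,y_m).\tag{2}$$

There, solving (1) amounts to minimizing

$$\Phi_t(\tilde y)=t\log\sum_{i=1}^n\exp\big((\tilde A_i^T\tilde y-c_i)/t\big),$$

where $\tilde A_i$ is the $i$-th column of $\tilde A$. Their Theorem 4 states that a damped Newton method converges superlinearly to the minimizer. The work of that method is not bounded uniformly in $t$. For example, take $\tilde A=(1,-1)$ and $c=(-1,1)^T$. The Newton direction at $\tilde y=0$ has length $(t/2)\sinh(2/t)$, and only steps shorter than 2 decrease $\Phi_t$. The first line search therefore needs on the order of $1/t$ trials.

This paper gives a global bound for the same task. We measure accuracy by the analogue of the $\ell_\infty$ neighborhood of the central path,

$$\mathcal N_t(\epsilon)=\{(x,y,s)\mid Ax=b,\ A^Ty+s=c,\ x>0,\ \|t\log x+s\|_\infty\le\epsilon t\}.$$

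A member of $\mathcal N_t(\epsilon)$ gives an exact trajectory point for a cost vector within $\epsilon t$ of $c$. The condition constrains every component of $x$ in relative terms, however small that component is.

Our main result, Theorem 2, finds a member of $\mathcal N_t(\epsilon)$ by solving

$$O\big(n^3\log n+n\log(1/\epsilon)\big)$$

linear programs, whatever $A,b,c$ and $t$ are. Theorem 3 then bounds the work needed before Newton's method converges quadratically. We use exact real arithmetic, comparisons, $\exp$ and $\log$. An LP call returns a primal-dual optimal pair or reports infeasibility or unboundedness.

Some LP capability is unavoidable, since the output contains a positive solution of $Ax=b$. A strongly polynomial LP algorithm has recently been announced (arXiv:2612.15390). Our theorems count LP calls and do not depend on that work. Any method that solves LPs with real data in polynomially many operations turns Theorem 2 into a bound of $\mathrm{poly}(n)\log(2/\epsilon)$ operations.

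The limiting behavior of the trajectory was analyzed by Cominetti and San Martín (1994) and Weed (2018). For a general matrix, the closest complexity result we know is that of Bürgisser, Li, Nieuwboer and Walter (2020). They reach objective or gradient error $\delta$ in $O(\sqrt n\log\Gamma)$ Newton steps, where $\Gamma$ involves $1/\delta$, $\|c\|/t$ and a geometric condition number of the matrix. An objective error $\delta$ gives no relative control of components below $\delta/t$, and components can be as small as $\exp(-\mathrm{const}/t)$. Reaching $\mathcal N_t(\epsilon)$ through such a bound would therefore cost a number of steps proportional to $1/t$. Data-independent bounds were obtained for matrix scaling by Linial, Samorodnitsky and Wigderson (2000), and for matrix and frame scaling by Dadush and Ramachandran (2024). These concern special structures and measure the error in the marginals normwise.

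Several of our tools have precedents. Successive piecewise linear approximation comes from Hochbaum and Shanthikumar (1990), whose bound depends on the subdeterminants of $A$. Settling one variable per round follows Tardos (1986); see also Dadush, Natura and Végh (2020). Lemma 3 is a multiplicative counterpart of a lemma of Goemans used by Radzik (1992), and its proof is the pigeonhole argument behind Siegel's lemma.

Section 2 shows how to find the order of magnitude of the largest unsettled component with a data-independent number of LPs. Section 3 presents the two algorithms and their analysis. Section 4 discusses limitations and open questions.

## 2. The scale of the solution trajectory

Dividing $c,y,s$ by $t$, we assume $t=1$ unless $t$ is displayed. For $z\ge0$ and $a>0$, let

$$\varphi(z)=z\log z-z,\qquad D(z,a)=\varphi(z)-(z\log a-a),$$

with $\varphi(0)=0$. Thus $D(z,a)$ is the error at $z$ of the tangent to $\varphi$ at $a$. Put $K=\lceil4\sqrt n\rceil$. For $r\ge0$ and $\rho>0$, define

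$$I(r,\rho)=\{z\ge0\mid |\sqrt z-r|\le\rho\},\qquad \psi_{r,\rho}(z)=\max_a\,(z\log a-a).$$

Here $\sqrt a$ runs over the positive numbers of the form $r+l\rho/K$, with $l$ an integer and $|l|\le K$. We use three properties.

**(P1)** $D(z,a)\ge(\sqrt z-\sqrt a)^2$. If $z\le a$, then also $D(z,a)\le3(\sqrt z-\sqrt a)^2$.

**(P2)** $0\le\varphi-\psi_{r,\rho}\le3\rho^2/K^2$ on $I(r,\rho)$.

**(P3)** If at most $n$ nonnegative numbers $z_j$ have sum $\sigma$, then $\varphi(\sigma)-\sigma\log n\le\sum_j\varphi(z_j)\le\varphi(\sigma)$.

For (P1), put $\theta=\sqrt{z/a}$, so that $D/a=2\theta^2\log\theta-\theta^2+1$. The inequalities $1-1/\theta\le\log\theta\le\theta-1$ give

$$(1-\theta)^2\le D/a\le(1+2\theta)(1-\theta)^2,$$

and the case $z=0$ follows by continuity. For (P2), apply (P1) to a tangent with $\sqrt z\le\sqrt a\le\sqrt z+\rho/K$. Property (P3) says that entropy lies between $0$ and $\log n$.

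Our algorithm replaces the terms $\varphi(x_i)$ by piecewise linear functions, one at a time. Let $N\ne\emptyset$ index the terms not yet replaced. For each $i\notin N$ we are given $I_i=I(r,\rho)$ and $\psi_i=\psi_{r,\rho}$, with parameters $0<\rho<r$ depending on $i$. Set

$$\mathcal F=\{x\ge0\mid Ax=b,\ x_i\in I_i\ (i\notin N)\},$$

$$f(x)=c^Tx+\sum_{i\notin N}\psi_i(x_i),\qquad H(x)=f(x)+\sum_{j\in N}\varphi(x_j).$$

In this section we assume that $\mathcal F$ contains a positive vector.

**Lemma 1.** The function $H$ has a minimizer $\bar x$ on $\mathcal F$. Every such minimizer is positive and satisfies

$$H(x)\ge H(\bar x)+\sum_{j\in N}D(x_j,\bar x_j)\qquad(x\in\mathcal F).\tag{3}$$

**Proof.** A minimizer exists because $\varphi$ grows superlinearly and the intervals $I_i$ are compact. Coordinates outside $N$ are positive because $0\notin I_i$. If $\bar x_j=0$ for some $j\in N$, the derivative of $H$ toward a positive feasible vector is $-\infty$, which is impossible. Optimality and the convexity of $f$ now give

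$$f(x)-f(\bar x)+\sum_{j\in N}(x_j-\bar x_j)\log\bar x_j\ge0.$$

This is (3). □

We want to estimate $M=\max_{j\in N}\bar x_j$. To do so, we merge the remaining entropy terms into one. Let

$$S(x)=\sum_{j\in N}x_j,\qquad G(\sigma)=\min\{f(x)\mid x\in\mathcal F,\ S(x)=\sigma\},$$

with $G(\sigma)=+\infty$ when the set is empty. The function $G$ is polyhedral and convex, and its domain contains a positive number. As in Lemma 1, $G+\varphi$ has a minimizer $\sigma^\circ>0$, and

$$G(\sigma)+\varphi(\sigma)\ge G(\sigma^\circ)+\varphi(\sigma^\circ)+D(\sigma,\sigma^\circ).\tag{4}$$

**Lemma 2.** (a) If $g\in\partial G(\sigma)$, then $\sigma^\circ$ lies in the closed interval between $\sigma$ and $\exp(-g)$.

(b) $\sigma^\circ/(2n^2)\le M\le3n\sigma^\circ$.

**Proof.** Since $-\log\sigma^\circ\in\partial G(\sigma^\circ)$, monotonicity of $\partial G$ gives $(\sigma^\circ-\sigma)(\log\sigma^\circ+g)\le0$. This proves (a).

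Let $\bar\sigma=S(\bar x)$. By (P3),

$$G(\bar\sigma)+\varphi(\bar\sigma)-\bar\sigma\log n\le H(\bar x)\le G(\sigma^\circ)+\varphi(\sigma^\circ).$$

Together with (4), this yields $D(\bar\sigma,\sigma^\circ)\le\bar\sigma\log n$. By the definition of $D$, we get $\log(\bar\sigma/\sigma^\circ)\le1+\log n$, so $\bar\sigma\le3n\sigma^\circ$. By (P1), we get $\sigma^\circ\le(1+\sqrt{\log n})^2\bar\sigma\le2n\bar\sigma$. Finally, $M\le\bar\sigma\le nM$. □

Bisection on a logarithmic scale would locate $\sigma^\circ$, but its length would depend on the data. We remove this dependence by pushing each new endpoint to a breakpoint of $G$.

**Search Procedure**

**Step 1** Compute the domain of $G$. Choose $\sigma>0$ in it and $g\in\partial G(\sigma)$. Let $[\sigma_-,\sigma_+]$ be the intersection of the domain with the closed interval between $\sigma$ and $\exp(-g)$.

**Step 2** If $\sigma_+<2\sigma_-$, return $\sigma_+$. Otherwise set $\sigma:=\sqrt{\sigma_-\sigma_+}$, find $g\in\partial G(\sigma)$, and compute
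$$[\tau_1,\tau_2]=\operatorname{argmin}_\tau\{G(\tau)-g\tau\}.$$

**Step 3** If $\tau_1\le\exp(-g)\le\tau_2$, return $\exp(-g)$. If $\exp(-g)>\tau_2$, set $\sigma_-:=\tau_2$. If $\exp(-g)<\tau_1$, set $\sigma_+:=\tau_1$. Go to Step 2.

The domain of $G$ is found by minimizing and maximizing $S$ over $\mathcal F$. A subgradient is an optimal multiplier of the constraint $S(x)=\sigma$ in the LP defining $G(\sigma)$. The numbers $\tau_1$ and $\tau_2\le\infty$ are the infimum and supremum of $S$ over

$$\{x\in\mathcal F\mid f(x)-gS(x)\le G(\sigma)-g\sigma\}.$$

Thus Step 1 and each pass through Step 2 take three LPs.

The next lemma limits how often a rational function of fixed real numbers can drop to its square root. The *length* of an integer polynomial is the sum of the absolute values of its coefficients.

**Lemma 3.** Let $p_1,q_1,\dots,p_k,q_k$ be integer polynomials in $d$ variables, of degree at most $\Delta$ and length at most $L$. Let $\zeta\in\mathbf R^d$ satisfy $q_j(\zeta)\ne0$ for all $j$, and put $R_j=p_j(\zeta)/q_j(\zeta)$. If $R_j\ge R_{j+1}^2$ for $j<k$ and $R_k\ge2$, then

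$$2^k\le(k\Delta+1)^d\log_2\big(2(2L)^k+1\big).\tag{5}$$

**Proof.** For $T\subseteq\{1,\dots,k\}$, put $R_T=\prod_{j\in T}R_j$. Let $T\ne T'$, and suppose that the smallest index $j$ in their symmetric difference belongs to $T$. Then

$$\frac{R_T}{R_{T'}}\ge\frac{R_j}{R_{j+1}\cdots R_k}\ge\frac{R_{j+1}}{R_{j+2}\cdots R_k}\ge\dots\ge R_k\ge2.$$

Hence each of the $2^k$ numbers $R_T$ exceeds the sum of all the smaller ones. The sums $\sum_{T\in\mathcal T}R_T$ are therefore distinct as $\mathcal T$ runs over the $2^{2^k}$ families of subsets.

Multiplied by $\prod_jq_j(\zeta)$, these sums are the values at $\zeta$ of the polynomials

$$\sum_{T\in\mathcal T}\ \prod_{j\in T}p_j\prod_{j\notin T}q_j.$$

So these $2^{2^k}$ polynomials are distinct. Each has degree at most $k\Delta$ and integer coefficients of absolute value at most $(2L)^k$. There are at most $(2(2L)^k+1)^{(k\Delta+1)^d}$ such polynomials, which gives (5). □

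**Theorem 1.** The Search Procedure solves $O(n^2\log n)$ linear programs and returns $\tilde\sigma$ with $\sigma^\circ\le\tilde\sigma\le2\sigma^\circ$.

**Proof.** By Lemma 2(a), the initial interval contains $\sigma^\circ$, and its endpoints are positive and finite. In Step 3, $g$ is a subgradient at every point of $[\tau_1,\tau_2]$. Apply Lemma 2(a) at $\exp(-g)$, $\tau_2$ or $\tau_1$, according to the case. Either $\sigma^\circ=\exp(-g)$ is returned, or the updated interval still contains $\sigma^\circ$. This proves the assertion about $\tilde\sigma$. Since $\tau_1\le\sigma\le\tau_2$, each update replaces the ratio $\sigma_+/\sigma_-$ by at most its square root.

Call the endpoints of $I_i$ and the kinks of $\psi_i$ the *nodes* of a coordinate $i\notin N$. The only node of a coordinate in $N$ is $0$. Let $\zeta$ list the entries of $A$ and $b$, all nodes, and the two initial endpoints from Step 1. This list is fixed during the search and has $d=O(n^2)$ entries. We show that every endpoint is a simple rational function of $\zeta$.

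Let $\tau\in\{\tau_1,\tau_2\}$ be an endpoint assigned in Step 3. The minimizers of $f-gS$ on $\mathcal F$ with $S(x)=\tau$ form a nonempty polytope. Take an extreme point $x$ of it, and let $J$ index the coordinates of $x$ that are not at nodes.

We claim that the columns $A_J$ are linearly independent. Otherwise there is a small $v\ne0$, supported on $J$, such that $x\pm v\in\mathcal F$ and $f$ is affine on the segment joining these two points. By optimality, both points minimize $f-gS$. Since $\tau$ is the smallest or largest value of $S$ on the set of minimizers, $S(v)=0$. This contradicts the choice of $x$ as an extreme point.

Consequently $x_J$ is obtained by Cramer's rule from a nonsingular square subsystem of

$$A_Jx_J=b-\sum_{i\notin J}A_ix_i,$$

in which every $x_i$ on the right is a node. So $\tau=\sum_{j\in J\cap N}x_j$ is a quotient of two integer polynomials in $\zeta$, each of degree at most $n+1$ and length at most $(n+2)!$. The same is trivially true of the initial endpoints.

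Suppose that Step 3 is reached $k$ times, and let $R_1,\dots,R_k$ be the ratios $\sigma_+/\sigma_-$ at those times. They satisfy the hypotheses of Lemma 3 with $\Delta=2n+2$ and $L=((n+2)!)^2$. Taking logarithms in (5) gives $k=O(n^2\log(kn))$, and hence $k=O(n^2\log n)$. □

## 3. A linear programming approach for solving (1)

Each round of the algorithm finds a nearly largest coordinate in $N$ and confines it to a narrow interval. We do not try to control how this affects the smaller coordinates, because they are located afresh in later rounds. The point to prove is that later rounds never push an earlier coordinate to the boundary of its interval.

**Algorithm 1**

**Step 1** Given $\epsilon\in(0,1]$, set $w:=\epsilon/8$ and $N:=\{1,\dots,n\}$.

**Step 2** Run the Search Procedure to obtain $\tilde\sigma$. Set $\rho:=\sqrt{3n\tilde\sigma}$ and $r_j:=0$ for $j\in N$.

**Step 3** While $\rho>(w/4)\max_{j\in N}r_j$, find a solution $x$ of
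$$\min\Big\{f(x)+\sum_{j\in N}\psi_{r_j,\rho}(x_j)\ \Big|\ x\in\mathcal F,\ x_j\in I(r_j,\rho)\ (j\in N)\Big\},\tag{6}$$
and then set $r_j:=\sqrt{x_j}$ for $j\in N$ and $\rho:=\rho/2$.

**Step 4** Choose $i\in N$ with the largest $r_i$. Set
$$\hat r_i:=r_i,\qquad I_i:=I(\hat r_i,w\hat r_i),\qquad \psi_i:=\psi_{\hat r_i,w\hat r_i}.$$
Remove $i$ from $N$ and update $\mathcal F$ and $f$. If $N\ne\emptyset$, go to Step 2.

**Step 5** Minimize $f$ over $\mathcal F$. Return the minimizer $x$, an optimal multiplier $y$ of $Ax=b$, and $s=c-A^Ty$.

Each problem above is an LP after one epigraph variable is introduced for each piecewise linear term.

**Theorem 2.** Let $A$ have full row rank and let $Ax=b$ have a positive solution. For all $c\in\mathbf R^n$, $t>0$ and $\epsilon\in(0,1]$, Algorithm 1, applied to the scaled cost $c/t$, yields a point of $\mathcal N_t(\epsilon)$. It solves

$$O\big(n^3\log n+n\log(1/\epsilon)\big)$$

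linear programs, each with $O(n)$ variables and $O(n^{3/2})$ constraints. It uses $O(n^3)$ further operations per linear program.

**Proof.** Write $N_k,\mathcal F_k,H_k$ for the objects obtained after $k$ executions of Step 4. In particular, $H_n$ is the final function $f$.

We first analyze round $k+1$, assuming that $\mathcal F_k$ contains a positive vector. This holds for $k=0$. Fix a minimizer $x^k$ of $H_k$ on $\mathcal F_k$, and let $M=\max_{j\in N_k}x_j^k$. We claim that, throughout Step 3,

$$\Big|\sqrt{x_j^k}-r_j\Big|\le\rho\qquad(j\in N_k).\tag{7}$$

Initially, Lemma 2(b) and Theorem 1 give $M\le\rho^2\le12n^3M$, so (7) holds. Whenever (7) holds, $x^k$ is feasible for (6). By (P2), a solution $x$ of (6) then satisfies

$$H_k(x)\le H_k(x^k)+\frac{3n\rho^2}{K^2}\le H_k(x^k)+\frac{\rho^2}{4}.$$

By (3) and (P1), $|\sqrt{x_j}-\sqrt{x_j^k}|\le\rho/2$ for $j\in N_k$. So the update preserves (7).

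By (7), $\max_jr_j\ge\sqrt M-\rho$. Step 3 therefore ends no later than the moment when $\rho\le w\sqrt M/5$, and it solves $O(\log(2n/\epsilon))$ LPs. For the index $i$ chosen in Step 4, we have

$$\Big|\sqrt{x_i^k}-\hat r_i\Big|\le\frac{w\hat r_i}{4},\qquad \max_{j\in N_k}\sqrt{x_j^k}\le\frac{33}{32}\hat r_i.\tag{8}$$

In particular, the positive vector $x^k$ belongs to $\mathcal F_{k+1}$, and the induction continues. Summing the work of the $n$ rounds, with Theorem 1, gives the stated number of LPs. The bounds on their size and on the other operations follow from $K=O(\sqrt n)$.

It remains to show that the output lies in $\mathcal N_1(\epsilon)$. Since $x^k\in\mathcal F_{k+1}$ and $H_{k+1}\le H_k$, the optimal values do not increase with $k$. Hence the output $x$ satisfies

$$H_n(x)\le H_k(x^k)\qquad(0\le k<n).$$

Fix $k$ and let $i$ be the index chosen in round $k+1$. For every $j$ we have $x_j\in I_j$, so $x_j\ge(1-w)^2\hat r_j^2\ge\frac34\hat r_j^2$. By (P2),

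$$\varphi(x_j)-\psi_j(x_j)\le\frac{3w^2\hat r_j^2}{K^2}\le\frac{w^2}{4n}x_j.$$

As $x\in\mathcal F_k$, inequality (3) and (P1) give

$$\sum_{j\in N_k}\Big(\sqrt{x_j}-\sqrt{x_j^k}\Big)^2\le H_k(x)-H_k(x^k)\le H_k(x)-H_n(x)\le\frac{w^2}{4n}\sum_{j\in N_k}x_j.\tag{9}$$

Let $\alpha=(\sqrt{x_j})_{j\in N_k}$, $\beta=(\sqrt{x_j^k})_{j\in N_k}$ and $\theta=w/(2\sqrt n)\le1/16$. Then (9) reads $\|\alpha-\beta\|_2\le\theta\|\alpha\|_2$. The triangle inequality and (8) give

$$\|\alpha-\beta\|_2\le\frac{\theta}{1-\theta}\|\beta\|_2\le\frac{16}{15}\cdot\frac{w}{2\sqrt n}\cdot\frac{33}{32}\sqrt n\,\hat r_i=0.55\,w\hat r_i.$$

Using (8) once more, $|\sqrt{x_i}-\hat r_i|\le0.8\,w\hat r_i$. Thus $x_i$ lies in the interior of $I_i$. This holds for every $i$, because $k$ was arbitrary.

No bound on $x$ is therefore active in Step 5, and the optimality conditions give

$$-s_i=A_i^Ty-c_i\in\partial\psi_i(x_i)\qquad(i=1,\dots,n).$$

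All slopes of $\psi_i$ lie in $[2\log((1-w)\hat r_i),\,2\log((1+w)\hat r_i)]$, and so does $\log x_i$. Hence

$$|\log x_i+s_i|\le2\log\frac{1+w}{1-w}\le\epsilon.\qquad\square$$

In the Karmarkar form, define

$$\xi_i(\tilde y)=\exp\big((\tilde A_i^T\tilde y-c_i-\Phi_t(\tilde y))/t\big),$$

so that $\nabla\Phi_t=\tilde A\xi$. Theorem 2 then solves the minimization problem of Sun and Zhang in the following sense.

**Corollary 1.** Under (2), the output of Algorithm 1 satisfies

$$\|\log\xi(\tilde y)-\log x\|_\infty\le2\epsilon,\qquad \Phi_t(\tilde y)-\min\Phi_t\le t\epsilon^2/2.$$

**Proof.** Put $p=-s/t-\log x$, so that $\|p\|_\infty\le\epsilon$. Then $\xi(\tilde y)=x\circ\exp(p)/(x^T\exp(p))$, which gives the first bound. Since $\tilde Ax=0$ and $e^Tx=1$, every $z\in\mathbf R^{m-1}$ satisfies

$$\Phi_t(z)+c^Tx+t\,x^T\log x=t\,x^T(\log x-\log\xi(z))\ge0.$$

At $z=\tilde y$, the middle expression equals $t(\log(x^T\exp(p))-x^Tp)$. This is at most $t\epsilon^2/2$, because the function $\lambda\mapsto\log(x^T\exp(\lambda p))$ has second derivative at most $\epsilon^2$. □

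We now turn from the residual in (1) to the distance from $x(t)$. For $x>0$ and $X=\operatorname{diag}(x)$, let

$$\Pi(x)=A^T(AXA^T)^{-1}AX,\qquad \chi(x)=\|\Pi(x)\|_\infty,\qquad \chi^*=\chi(x(t)).$$

The matrix $\Pi(x)$ is a projection onto $V=\operatorname{range}(A^T)$ with kernel $\ker(AX)$, so $\chi(x)\ge1$. Also $\chi^*\le\sqrt n\,\bar\chi_A$, where $\bar\chi_A=\sup_{x>0}\|\Pi(x)\|_2$ is the finite condition number used by Vavasis and Ye (1996). The repeated squaring below is the guessing device that they attribute to Renegar.

**Algorithm 2 (Algorithm 1 followed by Newton steps)**

**Step 1** Set $\eta:=n^{-n^2}$.

**Step 2** Run Algorithm 1 with $\epsilon=\eta$ to obtain $(x,y,s)$. If $100\chi(x)^2\eta>1$, set $\eta:=\eta^2$ and repeat this step.

**Step 3** Set $u^0:=-s$. For $j=0,1,\dots$, with $X_j=\operatorname{diag}(\exp(u^j))$, compute
$$u^{j+1}:=u^j-A^T(AX_jA^T)^{-1}(A\exp(u^j)-b).$$

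The analysis is a Newton–Kantorovich argument in the maximum norm. Write $\omega(z)=\exp(z)-1-z$, so that $|\omega(z)|\le z^2$ for $|z|\le1$.

**Lemma 4.** Let $x>0$ satisfy $Ax=b$, and put $\chi=\chi(x)$.

(a) If $\|\log x'-\log x\|_\infty\le1/(10\chi)$, then $\chi(x')\le2\chi$.

(b) If $\|p\|_\infty\le\eta\le1/(9\chi^2)$, there is $v\in V$ with $\|v\|_\infty\le2\chi\eta$ and $A(x\circ\exp(p+v))=b$.

**Proof.** For (a), write $\operatorname{diag}(x')=X(I+\Theta)$. Then $\|\Theta\|_\infty\le1/(9\chi)$. If $v=\Pi(x')z$, then $v\in V$ and $AX(I+\Theta)(z-v)=0$. Hence

$$v=\Pi(x)z+\Pi(x)\Theta(z-v).$$

It follows that $\|v\|_\infty\le\chi\|z\|_\infty+(\|z\|_\infty+\|v\|_\infty)/9$, and so $\|v\|_\infty\le2\chi\|z\|_\infty$.

For (b), consider the map $v\mapsto-\Pi(x)(p+\omega(p+v))$ on the ball $\{v\in V\mid\|v\|_\infty\le2\chi\eta\}$. Its values have norm at most $\chi(\eta+9\chi^2\eta^2)\le2\chi\eta$. By Brouwer's theorem it has a fixed point. At that point $\Pi(x)(\exp(p+v)-e)=0$, which is the required equation. □

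**Theorem 3.** Under the assumptions of Theorem 2, Algorithm 2 solves $O(n^3\log n+n\log\chi^*)$ linear programs, and its Newton iterates satisfy

$$\|u^j-\log x(t)\|_\infty\le2^{-2^j}\qquad(j\ge0).$$

Under (2), the same bound holds for $\log\xi(\tilde y^j)$, where the $\tilde y^j$ are the undamped Newton iterates for $\Phi_t$ started from the point accepted in Step 2.

**Proof.** Let $u^*=\log x(t)$. Two positive solutions $x,x'$ of $Ax=b$ with $\log x-\log x'\in V$ must coincide, because $(x-x')^T(\log x-\log x')=0$.

Suppose that $\eta\le1/(400\chi^{*2})$ in Step 2. Apply Lemma 4(b) at $x(t)$ with $p=\log x+s$. By the preceding observation, the resulting point $x(t)\circ\exp(p+v)$ equals $x$. Hence $\|\log x-u^*\|_\infty\le3\chi^*\eta$. Lemma 4(a) gives $\chi(x)\le2\chi^*$, so the point is accepted.

The last value of $\eta$ thus satisfies $\log(1/\eta)=O(n^2\log n+\log\chi^*)$. Every run has $\log(1/\eta)\ge n^2\log n$, so it uses $O(n\log(1/\eta))$ LPs. Summing this geometric series proves the count.

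Now let $x$ be the accepted point and put $\chi=\chi(x)$. Lemma 4(b) at $x$, with $p=u^0-\log x$, gives $u^0+v=u^*$. Therefore

$$\|u^0-u^*\|_\infty\le\frac1{50\chi},\qquad \|\log x-u^*\|_\infty\le\frac3{100\chi}.$$

By Lemma 4(a), $\chi(\exp(u))\le2\chi$ whenever $\|u-u^*\|_\infty\le1/(25\chi)$. For such a point $u\in u^*+V$, the next Newton iterate $u^+$ satisfies

$$u^+-u^*=\Pi(\exp(u))\,\omega(u^*-u),\qquad\text{so}\qquad \|u^+-u^*\|_\infty\le2\chi\|u-u^*\|_\infty^2.\tag{10}$$

The asserted bound follows by induction.

Finally, assume (2) and let $u=\log\xi(\tilde y)$ and $\Xi=\operatorname{diag}(\xi)$. Write the step in Step 3 as $\tilde A^T\delta+\lambda e$. Eliminating $\lambda$ gives

$$(\tilde A\Xi\tilde A^T-\tilde A\xi\xi^T\tilde A^T)\,\delta=-\tilde A\xi.$$

This is the Newton equation for $\Phi_1$. So a Newton step for $\Phi_1$ is the step in Step 3, followed by subtracting $\log(e^T\exp(u^+))$ from every coordinate. Since $e^T\exp(u^*)=1$, this normalization at most doubles the error. The errors $E_j=\|\log\xi(\tilde y^j)-u^*\|_\infty$ therefore satisfy $E_0\le1/(25\chi)$ and, by (10), $E_{j+1}\le4\chi E_j^2$. Hence $4\chi E_j\le(4/25)^{2^j}$, which completes the proof. □

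## 4. Concluding remarks

We have shown that the neighborhood $\mathcal N_t(\epsilon)$ can be reached with a number of linear programs that depends only on $n$ and $\epsilon$. No structure is required of the matrix, and the bound is unchanged when components of $x(t)$ are arbitrarily small. The asymptotic superlinear convergence of Sun and Zhang is replaced by a global statement. After $O(n^3\log n+n\log\bar\chi_A)$ linear programs, $O(\log\log(1/\epsilon))$ Newton steps give every component to relative accuracy $\epsilon$, uniformly in $b$, $c$ and $t$.

The results have three limits. They are stated in exact real arithmetic and make no claim about bit complexity. The condition-free guarantee concerns the residual in (1), while our bound for the distance to $x(t)$ involves $\log\chi^*$. Finally, the algorithms use LP as a subroutine, so they do not follow the trajectory and are not new methods for LP itself.

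The term $n^3\log n$ comes entirely from the counting argument in Lemma 3 and may be far from sharp. We also leave open whether $\log(1/\epsilon)$ in Theorem 2 can be replaced by $\log\log(1/\epsilon)$, at the price of a larger polynomial in $n$ but without a condition number.
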